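# Pre-delivery-proofness and the role of endowments in economies with single-peaked preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonifacio (2023) shows that no efficient and own-peak-only rule for reallocating one commodity can both meet the endowments lower bound and be *pre-delivery-proof*. We determine how much has to be given up to escape this impossibility. Our main result is that, when peaks are positive, an efficient and one-sided endowments monotonic rule that treats equals equally is pre-delivery-proof if and only if it disregards the distribution of endowments and is consistent. If the endowments lower bound is kept instead, then pre-delivery-proofness, with no other axiom, implies that nobody ever gains from trade. This remains true if a pre-delivery is allowed to earn any fixed fraction, smaller than one, of the amount pre-delivered. Finally, for each lower bound that mixes an agent's endowment with equal division, and each number of agents, we find the smallest worst-case return to pre-delivery among efficient rules meeting that bound.

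*Journal of Economic Literature* Classification Numbers: D63, D71, D82

## 1 Introduction

A non-disposable commodity, such as a workload, is to be reallocated among agents who have single-peaked preferences and who each start with some amount of it. Suppose that, before the rule is applied, agent $i$ privately carries out with agent $j$ the trade that the rule would assign to $j$. Agent $j$ leaves, and $i$ enters the reallocation with an adjusted endowment. The rule is *pre-delivery-proof* if $i$ never benefits.

The property is due to Thomson (2014), who shows that the Walrasian rule satisfies it in classical exchange economies. Fujinaka and Wakayama (2025) study it in object exchange problems, where it is also compatible with individual rationality. The closest work to ours is Bonifacio (2023), who brings Thomson's variable population manipulations to the single-peaked model. His Theorem 2 states that pre-delivery-proofness is incompatible with the conjunction of *efficiency*, the *own-peak-only* property and the *endowments lower bound*.

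There are two crude ways around this result. One is to forbid trade. The other is to pool the endowments and divide the total by the uniform rule of Sprumont (1991), so that it no longer matters who owned what. One would hope for something in between: a rule that respects endowments and realizes part of the gains from trade, or an efficient rule that gives endowments some weight. We obtain three results on these possibilities.

(i) *Dropping the lower bound.* Assume that peaks are positive, and consider efficient and one-sided endowments monotonic rules that treat equally any two agents with the same preference *and the same endowment*. Such a rule is pre-delivery-proof if and only if it depends on endowments only through their sum and is consistent (Theorem 1). If it also meets the endowments lower bound when all endowments are equal, it is the uniform rule (Corollary 1).

(ii) *Keeping the lower bound.* Suppose that a rule meets the endowments lower bound, and that a profitable pre-delivery of $t$ units never moves the manipulator's assignment by more than $\gamma t$, for some fixed $\gamma<1$. Then every agent is always indifferent between her assignment and her endowment (Theorem 2). At $\gamma=1$, full efficiency is possible.

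(iii) *Relaxing both requirements.* Suppose that each agent is guaranteed the welfare of a weighted average of her endowment and equal division, with weight $\theta$ on the endowment. With $n\ge3$ agents, the smallest worst-case gain per unit pre-delivered among efficient rules is exactly $\theta(n-2)/(n-1)$ (Theorem 3).

Most of the work goes into Theorem 1. Pre-delivery-proofness resembles *consistency*, which Thomson (1994) studied for economies with a social endowment, but it gives much less information. It is an inequality for a single agent. The reduced economy depends on who that agent is. And it says nothing when she owns too little to make the delivery. Our proof adds an outsider whose net trade we control and sums the inequalities obtained when each insider pre-delivers to her. Adding copies of agents is a familiar device in the study of consistency (see Young, 1987, and Thomson, 1994).

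Section 2 sets up the model. Section 3 proves the characterization, and Section 4 the two quantitative results. Section 5 concludes. Appendix A shows that Theorem 1 fails without equal treatment or without positive peaks.

## 2 Preliminaries

### 2.1 Model

We use the model of Bonifacio (2023). Agents are drawn from $\mathbb N=\{1,2,\dots\}$. Agent $i$ has an endowment $\omega_i\ge0$ and a continuous preference $R_i$ on $\mathbb R_+$, with strict part $P_i$ and indifference $I_i$. The preference is **single-peaked**: it is strictly increasing up to a peak $p_i\ge0$ and strictly decreasing afterwards.

An **economy** is a pair $e=(R,\omega)$ listing the preferences and endowments of a finite nonempty set $N$ of agents. The set of economies is $\mathcal E$, and $\mathcal E_+$ is the subset in which all peaks are positive. For a vector $x$ and $S\subseteq N$, write $x(S)=\sum_{i\in S}x_i$. Let $\mathbf 1_i$ be the $i$th unit vector. The excess demand of $e$ is $z(e)=p(N)-\omega(N)$.

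A **rule** $\varphi$ selects for each economy a vector $\varphi(e)\in\mathbb R^N_+$ with sum $\omega(N)$. Its domain is $\mathcal E$ unless we say otherwise. The **net trade** of agent $i$ is $\Delta\varphi_i(e)=\varphi_i(e)-\omega_i$.

Agent $i$ **can pre-deliver** to $j\ne i$ if $\Delta\varphi_j(e)\le\omega_i$. In that case $e^{ij}$ denotes the economy obtained by removing $j$ and replacing $\omega_i$ with $\omega_i-\Delta\varphi_j(e)$. Its aggregate endowment is $\omega(N)-\varphi_j(e)$. Everybody can pre-deliver to an agent whose net trade is not positive.

### 2.2 Basic properties

Each requirement below applies to all economies in the domain and all agents in them.

**Pre-delivery-proofness:** If $i$ can pre-deliver to $j$, then $\varphi_i(e)\,R_i\,\varphi_i(e^{ij})$.

**Efficiency:** $\varphi_i(e)\le p_i$ if $z(e)\ge0$, and $\varphi_i(e)\ge p_i$ if $z(e)\le0$.

**Endowments lower bound:** $\varphi_i(e)\,R_i\,\omega_i$.

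**Own-peak-only:** Replacing $R_i$ by a preference with the same peak does not change $\varphi_i(e)$.

**One-sided endowments monotonicity:** Let $e=(R,\omega)$ and $e'=(R,\omega')$, with $\omega'\ge\omega$ coordinatewise. If $z(e')\ge0$, then $\varphi_i(e')\,R_i\,\varphi_i(e)$. If $z(e)\le0$, then $\varphi_i(e)\,R_i\,\varphi_i(e')$.

These five properties are as in Bonifacio (2023). We add a weak fairness condition, which places no restriction on agents with different endowments.

**Equal treatment of equals:** If $R_i=R_j$ and $\omega_i=\omega_j$, then $\varphi_i(e)\,I_i\,\varphi_j(e)$.

Under efficiency, such agents receive the same amount.

To treat excess demand and excess supply together, say that $e$ **has sign** $\varepsilon\in\{1,-1\}$ if $\varepsilon z(e)\ge0$. Efficiency then says that $\varepsilon(p_i-\varphi_i(e))\ge0$ for every $i$.

**Lemma 1.** *Let $\varphi$ be an efficient rule on $\mathcal E$ or $\mathcal E_+$.*

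*(a) If $\varphi$ is one-sided endowments monotonic and $\omega'\ge\omega$, then for each $i$,*
$$0\le\varphi_i(R,\omega')-\varphi_i(R,\omega)\le\omega'(N)-\omega(N).$$
*In particular, $\varphi(R,\cdot)$ is continuous.*

*(b) If $e$ has sign $\varepsilon$ and $i$ can pre-deliver to $j$, then $e^{ij}$ has sign $\varepsilon$. If $\varphi$ is also pre-delivery-proof, then*
$$\varepsilon\varphi_i(e^{ij})\le\varepsilon\varphi_i(e).\tag{1}$$

*Proof.* (a) If $z(R,\omega')\ge0$ or $z(R,\omega)\le0$, the two assignments of $i$ lie on the same side of her peak, and the monotonicity axiom gives the first inequality. Otherwise $\varphi_i(R,\omega)\le p_i\le\varphi_i(R,\omega')$. The second inequality follows from the first and feasibility. For continuity, compare two endowment vectors with their coordinatewise maximum.

(b) We have $z(e^{ij})=\sum_{k\ne j}(p_k-\varphi_k(e))$, so $e^{ij}$ has sign $\varepsilon$. Both assignments of $i$ therefore lie on the same side of her peak, and (1) follows. $\square$

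Call $\omega$ a **rest point** of $R$ if $\varphi(R,\omega)=\omega$.

**Lemma 2.** *Let $\varphi$ be efficient, one-sided endowments monotonic and pre-delivery-proof on $\mathcal E$ or $\mathcal E_+$. For each $\Omega\ge0$, each profile $R$ has a rest point with sum $\Omega$. If $\omega$ is a rest point of $R$, then $\omega_S$ is a rest point of $R_S$ for each nonempty $S\subseteq N$.*

*Proof.* Existence follows from Lemma 1(a) and Brouwer's fixed point theorem. At a rest point, $e^{ij}=(R_{-j},\omega_{-j})$ for all $i\ne j$. If $e$ has sign $\varepsilon$, then (1) gives $\varepsilon\varphi_i(R_{-j},\omega_{-j})\le\varepsilon\omega_i$ for all $i\neq j$. By feasibility, these are equalities. Now remove the agents outside $S$ one at a time. $\square$

## 3 Endowment-blind reallocation rules

### 3.1 Definition

**Definition 1.** A rule $\varphi$ is **endowment-blind** if there is a function $\psi$ such that $\varphi(R,\omega)=\psi(R,\omega(N))$ in every economy. Such a rule is **consistent** if $x=\psi(R,\Omega)$ implies $x_S=\psi(R_S,x(S))$ for each nonempty $S\subseteq N$.

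The best-known example is the following.

**Uniform rule, $\varphi^u$:**
$$\varphi^u_i(e)=\begin{cases}\min\{p_i,\lambda\}&\text{if }z(e)\ge0,\\ \max\{p_i,\lambda\}&\text{if }z(e)<0,\end{cases}$$
with $\lambda$ chosen so that the assignments add up to $\omega(N)$.

On $\mathcal E_+$, another example divides the aggregate endowment in proportion to the peaks. Both rules are efficient and one-sided endowments monotonic, and treat equals equally. The next rule (see Klaus et al., 1997, 1998) has these three properties too, but is not endowment-blind.

**Uniform reallocation rule, $u$:**
$$u_i(e)=\begin{cases}\min\{p_i,\omega_i+\lambda\}&\text{if }z(e)\ge0,\\ \max\{p_i,\omega_i-\lambda\}&\text{if }z(e)<0,\end{cases}$$
with $\lambda\ge0$ chosen so that the assignments add up to $\omega(N)$.

Since $u_i(e)$ lies between $\omega_i$ and $p_i$, this rule meets the endowments lower bound.

### 3.2 Characterization

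**Theorem 1.** *Let $\varphi$ be a rule on $\mathcal E_+$ that satisfies efficiency, one-sided endowments monotonicity and equal treatment of equals. Then $\varphi$ is pre-delivery-proof if and only if it is endowment-blind and consistent.*

The restriction to $\mathcal E_+$ of a rule on $\mathcal E$ inherits all four axioms. So a rule on $\mathcal E$ that satisfies them disregards individual endowments whenever all peaks are positive.

The proof uses three lemmas. In each of them, $\varphi$ satisfies the hypotheses of the theorem and is pre-delivery-proof. Fix a set $N$, a profile $R$ with positive peaks and a total $\Omega$, and write $f=\varphi(R,\cdot)$. Our goal is to show that $f$ is constant on the endowment vectors with sum $\Omega$. This is clear if $\Omega=0$ or $\Omega=p(N)$. We exclude these cases and choose $\varepsilon\in\{1,-1\}$ with
$$\varepsilon\,(p(N)-\Omega)>0.$$

Say that a number $t$ is **realizable at** $\omega\in\mathbb R^N_+$ if an outsider, with some endowment and some preference with positive peak, has net trade $t$ when added to $(R,\omega)$. We will repeatedly use the following observation. Fix the outsider and her preference, and let her endowment vary. By continuity, her net trades form an interval. This interval contains a nonnegative number, namely her net trade when she owns nothing.

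**Lemma 3.** *Let $\omega\in\mathbb R_+^N$ and $t=\omega(N)-\Omega$. If $t$ is realizable at $\omega$ and $t\le\min_i\omega_i$, then*
$$\varepsilon\Big[\sum_{i\in N}f_i(\omega-t\mathbf 1_i)-\Omega\Big]\le0.$$

*Proof.* In the enlarged economy, the members of $N$ receive $\Omega$ in total. Since $\varepsilon(p(N)-\Omega)>0$, efficiency implies that this economy has sign $\varepsilon$. Each $i\in N$ can pre-deliver to the outsider, and doing so produces the economy $(R,\omega-t\mathbf 1_i)$. Sum (1) over $i\in N$. $\square$

**Lemma 4.** *The rule $\varphi$ is endowment-blind on two-agent economies.*

*Proof.* Call the agents 1 and 2, and let $h(b)=f_2(\Omega-b,b)$ for $b\in[0,\Omega]$. We must show that the continuous function $h$ is constant. Lemma 3 takes the following form:
$$\text{if } b,\ b-t\in[0,\Omega]\text{ and } t \text{ is realizable at }(\Omega-b+t,\,b),\text{ then }\ \varepsilon h(b-t)\le\varepsilon h(b).\tag{2}$$

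Fix an outsider. Let $\tau(a,b)$ be her net trade when agents 1 and 2 own $(a,b)$ and she is a copy of agent 2, with preference $R_2$ and endowment $b$. By equal treatment of equals, the allocation is $(a-2\tau,\,b+\tau,\,b+\tau)$. Hence $\tau(a,0)\ge0\ge\tau(0,b)$. By Lemma 1(a), $\tau$ is continuous, is nonincreasing in $b$, and satisfies
$$0\le\tau(a+\delta,b)-\tau(a,b)\le\delta/2\qquad\text{for }\delta\ge0.\tag{3}$$
Define $\sigma(a,b)$ in the same way, using a copy of agent 1. It has the symmetric properties. If $\tau(a,b)=0$ or $\sigma(a,b)=0$, then nobody trades in the corresponding three-agent economy, so $(a,b)$ is a rest point of $R$ by Lemma 2.

By Lemma 1(a), $h(b)-b$ is nonincreasing. Thus $\{b:h(b)=b\}$ is an interval $[\alpha,\beta]$, which is nonempty by Lemma 2. The function $b\mapsto\tau(\Omega-b,b)$ is nonincreasing, has a zero, and vanishes only within $[\alpha,\beta]$. In particular, $\tau(\Omega-\beta,\beta)\le0$.

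**Claim 1: $\alpha=\beta$.** Suppose $\alpha<\beta$.

First let $\varepsilon=1$. Put $t=\alpha-\beta<0$, and consider the endowments $(\Omega-\beta,\alpha)$, whose sum is $\Omega+t$. An outsider with a large enough endowment creates excess supply. Agents 1 and 2 then receive at least $p_1+p_2>\Omega$, so her net trade is below $t$. Hence $t$ is realizable. By (2) with $b=\alpha$, we get $\beta=h(\beta)\le h(\alpha)=\alpha$, a contradiction.

Now let $\varepsilon=-1$. Put $t=\min\{\beta-\alpha,p_2\}>0$. Consider the endowments $(\Omega-\beta+t,\beta)$ and an outsider with preference $R_2$. If she owns $\beta$, her net trade is at most $t/2$, by (3). If she owns nothing, her net trade is at least $t$. Indeed, if the enlarged economy has $z\le0$, she receives at least $p_2$. Otherwise agents 1 and 2 receive at most $p_1+p_2<\Omega$ out of a total of $\Omega+t$. Hence $t$ is realizable. By (2) with $b=\beta$, we get $\beta-t=h(\beta-t)\ge h(\beta)=\beta$, again a contradiction.

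Write $c=\alpha=\beta$. It suffices to show that $h$ is constant on $[0,c]$, since exchanging the two agents then covers $[c,\Omega]$. We may assume $c>0$. Along the segment $a+b=\Omega$, the function $\tau$ is nonincreasing in $b$, the function $\sigma$ is nondecreasing in $b$, and each vanishes exactly at $b=c$. Therefore
$$\sigma(\Omega-b,b)<0<\tau(\Omega-b,b)\qquad\text{for }b<c.\tag{4}$$

**Claim 2: $\varepsilon h$ is nonincreasing on $[0,c]$.** Let $b<c$. By (4) and continuity, $\sigma(\Omega-b-s,b)<-s$ for all small $s>0$. For these $s$, the number $-s$ is realizable at $(\Omega-b-s,b)$, and (2) gives $\varepsilon h(b+s)\le\varepsilon h(b)$. A continuous function with this local property at every $b<c$ is nonincreasing on $[0,c]$.

**Claim 3: $h$ is constant on $[0,c]$.** Let $b\in[0,c]$. By (3) and (4), the map $t\mapsto\tau(\Omega-b+t,b)$ is a contraction of $\mathbb R_+$ with modulus $1/2$. It has a unique fixed point $t(b)$, which is continuous in $b$. We have $t(b)>0$ for $b<c$, and $t(c)=0$.

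By construction, $t(b)$ is realizable at $(\Omega-b+t(b),b)$. So if $t(b)\le b$, then (2) gives $\varepsilon h(b-t(b))\le\varepsilon h(b)$. Together with Claim 2, this makes $h$ constant on $[b-t(b),b]$.

Let $b_0$ be the largest solution of $t(b)=b$. It exists and lies in $(0,c)$. Then $h$ is constant on $[0,b_0]$. For each $b\in(b_0,c)$ we have $0<t(b)<b$, so $h$ equals $h(b)$ on a left neighborhood of $b$. By continuity, $h$ is constant on $[0,c]$. $\square$

The two-agent case lets us find, for any $N$, an outsider who sells any prescribed amount.

**Lemma 5.** *If $s>0$ and $\omega\in\mathbb R^N_+$ has sum $\Omega-s$, then*
$$\varepsilon\Big[\sum_{i\in N}f_i(\omega+s\mathbf 1_i)-\Omega\Big]\le0.$$

*Proof.* By Lemma 3, it suffices to show that $-s$ is realizable at $\omega$. For this, it is enough to find an outsider in whose presence $N$ receives at least $\Omega$.

Pick $m\in N$. Add an outsider $k$ with preference $R_m$ and endowment $W\ge\max\{4\Omega,\ p(N)+p_m\}$. Suppose that $N$ receives less than $\Omega$. Then the enlarged economy has the following features:

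- it has sign $-1$, and its aggregate endowment is at most $W+\Omega$;
- the agents other than $k$ own at most $\Omega$ in total;
- agent $k$ receives more than $W-\Omega$.

In any economy with these features, the other agents receive less than $2\Omega$ in total, while $k$ owns more than $W-2\Omega\ge2\Omega$. So $k$ can pre-deliver to any of them. By Lemma 1(b), the resulting economy has the same features.

Let $k$ pre-deliver successively to all members of $N\setminus\{m\}$. The two remaining agents have the same preference. By Lemma 4 and equal treatment of equals, they receive equal amounts. Thus $k$ receives at most $(W+\Omega)/2\le W-\Omega$, a contradiction. $\square$

*Proof of Theorem 1.* ($\Longleftarrow$) Let $x=\varphi(e)$. The aggregate endowment of $e^{ij}$ is $x(N\setminus\{j\})$, so $\varphi_i(e^{ij})=x_i$.

($\Longrightarrow$) We prove endowment-blindness by induction on $|N|$. The one-agent case is trivial, and Lemma 4 covers two agents. Let $|N|\ge3$, and suppose that on smaller economies $\varphi$ is given by a function $\psi$ of the preferences and the aggregate endowment. By Lemma 1(a), $\psi$ is nondecreasing in the aggregate endowment.

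Let $y$ be a rest point of $R$ with sum $\Omega$. By Lemma 2,
$$\psi(R_{-j},\Omega-y_j)=y_{-j}\qquad\text{for each }j\in N.\tag{5}$$

Call an endowment vector $\omega$ with sum $\Omega$ *bad* if $f(\omega)\ne y$. We show that no vector is bad. Given a bad $\omega$, write $x=f(\omega)$ and $t=x-\omega$. Call agent $i$

- a *winner* if $\varepsilon(x_i-y_i)>0$,
- a *loser* if $\varepsilon(x_i-y_i)<0$,
- a *seller* if $t_i\le0$.

By feasibility, there is at least one winner, one loser and one seller. The next three claims hold at every bad vector.

**Claim 1: each seller is the only winner or the only loser.** Everybody else can pre-deliver to a seller $j$. By (1), $\varepsilon\psi_i(R_{-j},\Omega-x_j)\le\varepsilon x_i$ for all $i\ne j$. Feasibility then gives $x_{-j}=\psi(R_{-j},\Omega-x_j)$. By (5) and the monotonicity of $\psi$, either $x_{-j}\ge y_{-j}$ or $x_{-j}\le y_{-j}$. So $N\setminus\{j\}$ contains no winner or contains no loser.

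**Claim 2: if $i$ is a loser and $k\ne i$ is not a winner, then $t_k>\omega_i$.** We have $\varepsilon(\Omega-x_k)\ge\varepsilon(\Omega-y_k)$. By (5) and monotonicity,
$$\varepsilon\psi_i(R_{-k},\Omega-x_k)\ge\varepsilon y_i>\varepsilon x_i.$$
This would violate (1) if $i$ could pre-deliver to $k$.

**Claim 3: there is exactly one winner $\ell$, and $\omega_\ell>y_\ell$. If there are at least two losers, then $\ell$ is the only seller.**

Suppose first that there are at least two winners. By Claim 1, there is a single seller $i$, and she is the only loser. Let $k$ be a winner. All net trades other than $t_i$ are positive, so $t_k\le-t_i\le\omega_i$, and $i$ can pre-deliver to $k$. Put $v=\psi(R_{-k},\Omega-x_k)$. For each $m\notin\{i,k\}$, (5) and monotonicity give
$$\varepsilon v_m\le\varepsilon y_m\le\varepsilon x_m,$$
and the last inequality is strict when $m$ is another winner. By feasibility, $\varepsilon v_i>\varepsilon x_i$, contradicting (1). So there is exactly one winner $\ell$.

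Suppose there is a single loser $i$. Each $k\notin\{i,\ell\}$ has $x_k=y_k$ and, by Claim 2, $t_k>\omega_i$. Since $|N|\ge3$, there is at least one such $k$. Therefore
$$\omega_\ell+\omega_i-y_\ell-y_i=\sum_{k\notin\{i,\ell\}}t_k>\omega_i,$$
which gives $\omega_\ell>y_\ell$.

Suppose instead that there are at least two losers. By Claim 1, $\ell$ is the only seller. Let $S=\{k:\omega_k>y_k\}$, which is nonempty because $\omega\ne y$. Let $\nu$ be the coordinatewise minimum of $\omega$ and $y$, and put $w=f(\nu)$. By Lemma 1(a), $w\le x$ and $w\le f(y)=y$. Hence
$$x(N\setminus S)\ge w(N\setminus S)=\nu(N)-w(S)\ge\nu(N)-y(S)=\omega(N\setminus S).$$
Thus $t(S)\le0$, so $S$ contains a seller. It follows that $\ell\in S$, which completes the proof of the claim.

Now suppose that a bad vector exists. Consider all vectors obtainable from it by repeatedly handing one agent's entire endowment to another agent. There are finitely many, since each coordinate is the sum of a subset of the original coordinates. Among the bad ones, choose $\omega$ so that the endowment $\omega_\ell$ of its winner $\ell$ is as large as possible. By Claim 3, $\omega_\ell>y_\ell\ge0$.

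For $i\in N$, let $\omega^i=\omega-\omega_\ell\mathbf 1_\ell+\omega_\ell\mathbf 1_i$, so that $\omega^\ell=\omega$. Lemma 5, applied to $\omega-\omega_\ell\mathbf 1_\ell$ with $s=\omega_\ell$, gives
$$\sum_{i\in N}\varepsilon\big(f_i(\omega^i)-y_i\big)\le0.$$
The term for $\ell$ is positive. So for some $i\ne\ell$, the vector $\omega^i$ is bad and $i$ is a loser there.

Agent $\ell$ owns nothing at $\omega^i$. By Claim 3, she is not the winner there. Her net trade is $f_\ell(\omega^i)$, so Claim 2 gives
$$f_\ell(\omega^i)>\omega_i+\omega_\ell\ge\omega_\ell>y_\ell.$$
Since $f_\ell(\omega^i)\ne y_\ell$ and $\ell$ is not the winner, she is a second loser at $\omega^i$. By Claim 3, the winner at $\omega^i$ is then the only seller. That agent's endowment is therefore at least the net trade of $\ell$, which exceeds $\omega_\ell$. This contradicts the choice of $\omega$ and completes the induction.

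Finally, since $\varphi$ is endowment-blind, every allocation $\psi(R,\Omega)$ is a rest point of $R$. Consistency now follows from Lemma 2. $\square$

The endowments lower bound can still be imposed on economies in which all endowments are equal. Doing so leaves a single rule. Given Theorem 1, this follows by a standard replication argument from the social endowment model (see Thomson, 1994), which we include for completeness.

**Corollary 1.** *On $\mathcal E_+$, the uniform rule is the only efficient, one-sided endowments monotonic and pre-delivery-proof rule that treats equals equally and meets the endowments lower bound whenever all endowments are equal.*

*Proof.* The uniform rule has these properties. For the last one, note that it coincides with $u$ when endowments are equal.

Conversely, a rule with these properties is given by a consistent $\psi$, by Theorem 1. Let $x=\psi(R,\Omega)$, in an economy of sign $\varepsilon$. By efficiency, $x$ is the uniform allocation unless there are agents $i$ and $j$ with $\varepsilon x_i<\varepsilon p_i$ and $\varepsilon x_i<\varepsilon x_j$. Suppose there are.

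Divide $M(x_i+x_j)$ among $M$ agents with preference $R_i$, including $i$, and $M$ agents with preference $R_j$, including $j$. Assignments are equal within each group, so $i$ and $j$ together receive $x_i+x_j$. Consistency, applied to $\{i,j\}$ in both economies, shows that the two amounts are $x_i$ and $x_j$.

Now remove the members of the second group other than $j$, together with their assignments. Agent $i$ still receives $x_i$, whereas equal division gives $(Mx_i+x_j)/(M+1)$. For large $M$, this amount lies strictly between $x_i$ and $p_i$. The lower bound at equal endowments is violated. $\square$

## 4 Bounded gains from pre-delivery

We now tolerate profitable pre-deliveries, provided that the gain is small relative to the amount delivered. Let $\gamma\ge0$.

**$\gamma$-pre-delivery-proofness:** If $i$ can pre-deliver to $j$ and $\varphi_i(e^{ij})\,P_i\,\varphi_i(e)$, then
$$|\varphi_i(e^{ij})-\varphi_i(e)|\le\gamma\,|\Delta\varphi_j(e)|.$$

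For $\gamma=0$ this is pre-delivery-proofness. No result in this section assumes monotonicity or equal treatment.

### 4.1 Keeping the endowments lower bound

With $\gamma=0$, the next result strengthens Theorem 2 of Bonifacio (2023). It dispenses with the own-peak-only property, and it replaces efficiency by the requirement that some agent gain in some economy.

**Theorem 2.** *Let $\varphi$ meet the endowments lower bound and be $\gamma$-pre-delivery-proof for some $\gamma<1$. Then $\varphi_i(e)\,I_i\,\omega_i$ for every economy $e=(R,\omega)$ and every agent $i$. If $\varphi$ is also own-peak-only, then $\varphi(R,\omega)=\omega$ in every economy.*

*Proof.* Let $e$ have agent set $N$ and aggregate endowment $\Omega$. Choose $M$ with $(1-\gamma)M>|N|$. Form $\hat e$ by adding $M$ newcomers, each with endowment zero and peak $\Omega+1$. A newcomer's preference is strictly increasing over all feasible amounts.

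Suppose there is trade at $\hat e$. Let $r>0$ be the largest amount that any agent sells, and let $j$ sell it. A newcomer $i$ who pre-delivers to $j$ owns $r$ in $\hat e^{ij}$, so she receives at least $r$ there. By $\gamma$-pre-delivery-proofness, $\varphi_i(\hat e)\ge(1-\gamma)r$. The newcomers therefore buy more than $|N|r$ in total. But only members of $N$ can sell, and each sells at most $r$. So there is no trade at $\hat e$.

Next, remove the newcomers one at a time. We claim that at every stage all agents are indifferent between their assignments and their endowments. This holds at $\hat e$. If it holds at some stage, the newcomer $j$ about to be removed has net trade zero. Any agent can pre-deliver to her, and doing so simply removes her. Since the amount delivered is zero, this cannot be profitable. So after the removal nobody is better off than at her endowment, and by the lower bound nobody is worse off. After $M$ removals we reach $e$.

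For the last assertion, suppose $\varphi_i(e)\ne\omega_i$. Being indifferent, these two amounts lie on opposite sides of $p_i$. Replace $R_i$ by a preference with the same peak that strictly prefers $\omega_i$ to $\varphi_i(e)$. If the rule is own-peak-only, the assignment of $i$ is unchanged, and the lower bound is violated. $\square$

The condition $\gamma<1$ cannot be weakened: by Theorem 3 below, the uniform reallocation rule is $1$-pre-delivery-proof.

### 4.2 Relaxing the endowments lower bound

For $\theta\in[0,1]$, let
$$\omega^\theta_i=\theta\omega_i+(1-\theta)\frac{\omega(N)}{|N|}.$$
This is the endowment of $i$ after a flat tax at rate $1-\theta$ whose revenue is shared equally.

**$\theta$-lower bound:** $\varphi_i(e)\,R_i\,\omega^\theta_i$.

Define the rule $u^\theta(R,\omega)=u(R,\omega^\theta)$. It is efficient and meets the $\theta$-lower bound. The extreme cases are $u^0=\varphi^u$ and $u^1=u$.

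Let $\gamma_n(\varphi)$ be the infimum of those $\gamma\ge0$ for which $\varphi$ satisfies the condition of $\gamma$-pre-delivery-proofness at all $n$-agent economies. It is infinite if there is no such $\gamma$.

**Theorem 3.** *Let $n\ge3$ and $\theta\in[0,1]$. Let $\varphi$ meet the $\theta$-lower bound and, if $\theta=1$, be efficient. Then*
$$\gamma_n(\varphi)\ \ge\ \theta\,\frac{n-2}{n-1}\ =\ \gamma_n(u^\theta).$$

*Proof.* For the inequality, we may assume $\theta>0$. Let agent $j$ have endowment $1$ and peak $1/n$. Let the other $n-1$ agents have endowment $0$ and peak $1$. If $\theta<1$, the $\theta$-lower bound gives $\varphi_j(e)\le\theta+(1-\theta)/n<1$. If $\theta=1$, efficiency gives $\varphi_j(e)\le1/n$. In both cases $j$ sells some amount $r>0$.

Some $i\ne j$ receives at most $r/(n-1)$. In $e^{ij}$ she owns the whole aggregate endowment $r$, so she receives at least $\theta r+(1-\theta)r/(n-1)$. The pre-delivery is profitable, and raises her assignment by at least $\theta r(n-2)/(n-1)$.

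This lower bound applies to $u^\theta$, so it remains to bound $\gamma_n(u^\theta)$ from above. Let $e$ be an $n$-agent economy of sign $\varepsilon$ in which $i$ profits from pre-delivering to $j$. Put
$$x=u^\theta(e),\qquad x'=u^\theta(e^{ij}),\qquad t=x_j-\omega_j.$$
By Lemma 1(b), $e^{ij}$ also has sign $\varepsilon$, and so $g=\varepsilon(x'_i-x_i)>0$.

Let $F_k(v)=\min\{p_k,v\}$ if $\varepsilon=1$, and $F_k(v)=\max\{p_k,v\}$ if $\varepsilon=-1$. Each $F_k$ is nondecreasing and $1$-Lipschitz. By the definition of $u^\theta$, there are real numbers $\mu$ and $\mu'$ such that $x_k=F_k(\theta\omega_k+\mu)$ for all $k$, while
$$x'_k=F_k(\theta\omega_k+\mu')\ \text{ for }k\notin\{i,j\},\qquad x'_i=F_i(\theta\omega_i-\theta t+\mu').$$

Put $d=\varepsilon(\mu-\mu')$. By feasibility,
$$g=\sum_{k\notin\{i,j\}}\varepsilon(x_k-x'_k)\le(n-2)\max\{d,0\},$$
so $d\ge g/(n-2)$. The formulas for agent $i$, together with $g>0$, give $g\le\theta|t|-d$. Combining the two inequalities yields $g\le\theta|t|(n-2)/(n-1)$. $\square$

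Pre-delivery never changes the manipulator's assignment in a two-agent economy. Letting $n$ grow in Theorem 3, we obtain:

**Corollary 2.** *Let $\theta\in[0,1]$ and $\gamma\ge0$. There is an efficient and $\gamma$-pre-delivery-proof rule that meets the $\theta$-lower bound if and only if $\gamma\ge\theta$.*

## 5 Final comments

The contrast with the Walrasian rule has a simple explanation. With several goods, a Walrasian trade has zero value at equilibrium prices, so taking it over leaves an agent's budget at those prices unchanged. With one good there is nothing to pay with. An agent who takes over a sale simply owns more, and a rule that protects ownership must let her benefit from it.

Bonifacio (2023) suggests studying coalitional versions of the manipulations. For pre-delivery, and under the hypotheses of Theorem 1, immunity to pairs already gives immunity to coalitions. If several agents jointly pre-deliver the trades of several others, an endowment-blind and consistent rule leaves every remaining assignment unchanged.

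We do not know whether efficiency or one-sided endowments monotonicity can be dropped from Theorem 1, or whether the latter can be weakened to continuity in endowments.

## Appendix A. Equal treatment and positive peaks in Theorem 1

Both rules below are efficient, one-sided endowments monotonic and pre-delivery-proof. Neither is endowment-blind. Write $\Omega=\omega(N)$.

**Example 1 (without equal treatment).** If $z(e)<0$, apply the uniform rule. If $z(e)\ge0$, serve the agents up to their peaks in the order $1,2,3,\dots$ until $\Omega$ is exhausted, except when $\{1,2\}\subseteq N$ and $\Omega<p_1+p_2$. In these *exceptional* economies, assign
$$x_1=\operatorname{med}\Big\{\Omega-p_2,\ \frac{\Omega-\omega_1+\omega_2}{2},\ p_1\Big\},\qquad x_2=\operatorname{med}\Big\{\Omega-p_1,\ \frac{\Omega+\omega_1-\omega_2}{2},\ p_2\Big\},$$
and give nothing to the others. Note that $x_1+x_2=\Omega$. The rule is efficient, and every assignment is nondecreasing in every endowment, which gives one-sided endowments monotonicity.

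A pre-delivery in a non-exceptional economy leads to a non-exceptional one. It changes no assignment, because the uniform and priority rules are consistent.

Consider an exceptional economy. If agent 1 or 2 leaves, what remains goes to the other, so again no assignment changes. If any other agent leaves, $\Omega$ is unchanged and the manipulator's endowment weakly rises. This does not raise her assignment, which is at most her peak. So the rule is pre-delivery-proof.

When $N=\{1,2\}$ and both peaks exceed $\Omega$, the two agents swap endowments. Hence the rule is not endowment-blind, even on $\mathcal E_+$. $\Diamond$

**Example 2 (with zero peaks).** On $\mathcal E$, let everybody keep her endowment if all peaks are zero. Otherwise, give nothing to the agents with peak zero and divide $\Omega$ among the rest by the uniform rule. This rule is efficient and one-sided endowments monotonic, treats equals equally, and is not endowment-blind.

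No pre-delivery changes an assignment. If all peaks are zero, there is no trade before or after it. If some agent with a positive peak remains, the consistency of the uniform rule applies. If the only such agent leaves, she takes everything, and the others still receive zero. $\Diamond$
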